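\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\OO}{\mathrm O}

\title{Exact Matching Updates under Random Weights:\\
Constant Expected Time in Bounded-Degree Bipartite Graphs\\
and Sublinear Time in the Random Assignment Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast an optimal bipartite matching and an optimal dual solution can be repaired when the edges around one vertex change.
One run of Dijkstra's algorithm over the graph is known to suffice.
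We prove that much less work is needed when the weights contain independent noise and the updates are chosen without seeing it.
In every bipartite graph of bounded degree, a maximum-weight (not necessarily perfect) matching and its dual can be repaired exactly in constant expected time, provided that the weight distributions satisfy a regularity condition.
The condition covers uniform weights, exponential weights, and arbitrary weights in $[-1,1]$ perturbed by Gaussian noise of any fixed variance.
The static problem is then solved in linear expected time.
For minimum-weight perfect matching in $K_{n,n}$ with i.i.d.\ exponential weights, where an update resamples the weights at one vertex and lists its cheap edges, we obtain expected amortized time $\OO(\sqrt n\log^{7/2}n)$.
This is optimal up to a polylogarithmic factor among algorithms that store the matching explicitly.
\end{abstract}

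\section{Introduction}
Weighted bipartite matching is among the best understood problems of combinatorial optimization, but keeping a solution exactly optimal while the input changes remains expensive.

We consider updates that replace the edges and weights around a single vertex.
Morita, Shiroshita, Yamaguchi, and Yokoi~\cite{MSYY} showed that, given a dual solution, such an update takes one shortest-path computation, that is, $\OO(m+n\log n)$ time for $n$ vertices and $m$ edges.\footnote{For dense graphs, an $\OO(n^2)$ bound appears in \cite{MSD}. Algebraic methods give other polynomial update times for unweighted graphs or small integer weights; see \cite{Sankowski,BKZ}.}
For sparse graphs this is nearly optimal in the worst case, since even on a path one update can replace the whole optimal matching.
Such examples rely on carefully balanced weights.
It is therefore natural to ask, in the spirit of smoothed analysis~\cite{ST}, what a local update costs when the weights are noisy.

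Our main result is that in \emph{every} bipartite graph of bounded degree, an exact maximum-weight matching and an optimal dual can be updated in \emph{constant} expected time (Theorem~\ref{thm:main}).
The graphs, the updated vertices, and the weight distributions are chosen by an adversary who does not see the noise.
The weights must be independent and regular in the sense of Definition~\ref{def:regular}.
For example, the adversary may choose arbitrary weights in $[-1,1]$, to which Gaussian noise of an arbitrarily small fixed variance is added.
We assume nothing about girth or expansion, and we do not require the noise to be large compared with the degree.
The constant depends on the degree bound and the regularity parameter, and our estimate of it is very large.

The algorithm is the usual primal-dual update, with Dijkstra's algorithm stopped as soon as the improving path is known.
We show that, whichever optimal dual is stored, the search is confined to the neighborhood of one tree in a canonical forest of tight edges.
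The main work is to prove that the size of this tree has an exponential tail (Theorem~\ref{thm:tail}).
When the dual variables are used as coordinates, the law of the forest becomes a product of local factors.
Hence we can cut a tree at one place and give the detached part a root at another place, losing only a constant factor in probability however far apart the two places are.
A large tree admits too many such changes.
Comparing probabilities through local changes is a familiar method in percolation theory (see, e.g., \cite{BK}).
For matchings with random weights, decay of correlations has been proved for locally tree-like graphs and for maximum degree three, in both cases with exponential weights~\cite{GNS,LS}.
A weaker form of stability under resampling is studied in~\cite{CR}.

We then turn to perfect matchings, for which constant time is impossible.
We take the standard random assignment problem, $K_{n,n}$ with i.i.d.\ exponential weights, and let an obliviously chosen vertex resample its weights.
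Only edges of weight $\OO(\log n/n)$ are likely to matter~\cite{FS}, so the update of~\cite{MSYY} takes near-linear time here.
We know of no earlier sublinear bound.
Assuming that each update lists its cheap edges, we achieve expected amortized time $\OO(\sqrt n\log^{7/2}n)$ (Theorem~\ref{thm:assignment}).
The algorithm follows a parametric simplex path, stores the dual implicitly, and revisits an edge only when its endpoints have moved by an amount comparable to its slack.
The exponent $1/2$ is optimal if the matching is stored explicitly.

Section~\ref{sec:pre} collects the definitions and two facts on dual solutions.
Section~\ref{sec:sparse} treats bounded-degree graphs, and Section~\ref{sec:dense}, which can be read independently, treats the random assignment problem.

\section{Preliminaries}\label{sec:pre}
Arithmetic operations and comparisons on reals take unit time.
We write $t^+=\max\{t,0\}$.

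Let $G=(V^+,V^-;E)$ be a simple bipartite graph with vertex set $V$ and weights $w\colon E\to\RR$.
We call the vertices in $V^+$ \emph{buyers} and those in $V^-$ \emph{items}.
For $y\colon V\to\RR$ and an edge $e=uv$, put $y(e)=y(u)+y(v)$.
A \emph{dual} is a function $y\ge0$ whose \emph{slack} $y(e)-w(e)$ is nonnegative on every edge.
An edge of slack zero is \emph{tight}.
The maximum weight $\mathrm{OPT}$ of a matching equals the minimum of $\sum_xy(x)$ over all duals.
A matching $\mu$ and a dual $y$ are both optimal if and only if $\mu$ consists of tight edges and covers every vertex with $y>0$.
We then call $(\mu,y)$ an \emph{optimal pair}.

\begin{lemma}[Shapley and Shubik~\cite{SS}]
There is an optimal dual $y^*$ such that every optimal dual $y$ satisfies $y\le y^*$ on the buyers and $y\ge y^*$ on the items.
\end{lemma}

For a buyer $s$, let $\kappa(s)$ be the number of buyers in the component of $s$ in the graph of $y^*$-tight edges.
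For an item $s$, define $\kappa(s)$ in the same way after exchanging the roles of the two sides.

\begin{lemma}\label{lem:extreme}
Let $y$ be an optimal dual and $u$ a buyer.
Suppose that a matching $\nu$ of $y$-tight edges misses $u$ and covers every other vertex with $y>0$.
Then $y(u)=y^*(u)$, and all edges of $\nu$ are $y^*$-tight.
\end{lemma}
\begin{proof}
We have $w(\nu)=\mathrm{OPT}-y(u)\ge\mathrm{OPT}-y^*(u)\ge\sum_{e\in\nu}y^*(e)\ge w(\nu)$, so equality holds throughout.
\end{proof}

\begin{definition}\label{def:regular}
Let $\phi\ge1$.
A real random variable is \emph{$\phi$-regular} if it has a density $f$ such that
\[
1/\phi\le f(a)\le\phi\quad(0\le a\le1),\qquad
f(a+t)\le\phi\,\mathrm e^{-t/\phi}f(a)\quad(a,t\ge0).
\]
\end{definition}

There is no condition on the negative half-line.
The uniform distribution on $[0,1]$ and the exponential distribution of mean $1$ are $3$-regular.
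Any density on $[0,1]$ with values in $[1/\psi,\psi]$ is $2\psi^2$-regular.
A Gaussian with mean in $[-1,1]$ and variance $\sigma^2$ satisfies $f(a+t)/f(a)\le\exp((2t-t^2)/(2\sigma^2))$ for $a,t\ge0$, so it is $\phi$-regular with $\phi$ depending only on $\sigma$.

If $H$ is the distribution function of a $\phi$-regular variable, then $H(t)-H(t/2)\le\phi\int_0^{t/2}f$ for $t\ge0$.
Consequently,
\begin{equation}\label{eq:half}
f(t')\ge f(t)/\phi\quad\text{and}\quad H(t')\ge H(t)/(1+\phi)\qquad(0\le t/2\le t'\le t).
\end{equation}

\section{Constant-Time Update in Bounded-Degree Graphs}\label{sec:sparse}
In Section~\ref{sec:alg}, we describe the algorithm and bound its running time in terms of $\kappa$.
We determine the law of the tight edges in Section~\ref{sec:law} and prove the tail bound on $\kappa$ in Section~\ref{sec:tail}.
Throughout, $\Delta\ge2$ is an upper bound on the degrees.

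\subsection{Truncated Primal/Dual Update}\label{sec:alg}
The basic operation is the insertion of a vertex $s$, which by symmetry we take to be a buyer.
Algorithm~\ref{alg:insert} performs it by one step of the Hungarian method.
The digraph in Step~2 is explored from $s$ without being constructed, and only the labels that were touched are reset afterwards.

\begin{algorithm}[h]
\caption{Vertex Insertion}\label{alg:insert}
\begin{description}
\item[Input:] A weighted graph $G$, a buyer $s$, and an optimal pair $(\mu,y)$ for $G-s$.
\item[Output:] An optimal pair for $G$.
\end{description}
\begin{enumerate}
\item Let $y(s)$ be the least nonnegative value that makes $y$ a dual for $G$.
\item Direct the edges of $\mu$ from items to buyers and the others from buyers to items, with the slacks as lengths. Add a sink $z$, an arc of length $y(u)$ from each buyer $u$ to $z$, and an arc of length $0$ from each unmatched item to $z$.
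\item Run Dijkstra's algorithm from $s$ until $z$ is scanned. Let $d$ denote the distance from $s$, and let $D=d(z)$.
\item For each scanned $x\in V$, decrease $y(x)$ by $D-d(x)$ if $x$ is a buyer, and increase it by $D-d(x)$ otherwise.
\item Exchange $\mu$ along the shortest $s$--$z$ path with its last arc removed.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:insert}
For any optimal pair given as input, Algorithm~\ref{alg:insert} is correct and runs in $\OO(\Delta\kappa(s)\log(\Delta\kappa(s)))$ time, where $\kappa(s)$ is taken in $G$.
\end{lemma}
\begin{proof}
Let $y'$ be the function after Step~4, and let $\mu$ denote the input matching.
Each value changes by $(D-d(x))^+$.
The triangle inequality along the arcs, including those into $z$, shows that $y'$ is a dual.
A matched buyer is entered only from its partner, so the edges of $\mu$ remain tight.
An unmatched buyer other than $s$ is unreachable, and an unmatched item has $d\ge D$, so $y'=0$ on these vertices.
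Every shortest path to a vertex with $d\le D$ becomes tight, and the vertex preceding $z$ on the shortest $s$--$z$ path has $y'=0$.
Hence the output is an optimal pair.

Let $u$ be a scanned buyer and $P$ a shortest $s$--$u$ path.
Lemma~\ref{lem:extreme} applies to $y'$, $u$, and $\mu\triangle P$, and also to $y'$, $s$, and $\mu$.
Both matchings are therefore $y^*$-tight, and so is $P$.
Thus at most $\kappa(s)$ buyers are scanned.
Every scanned item is adjacent to one of them, and a binary heap gives the time bound.
\end{proof}

The following is the key statement.

\begin{theorem}\label{thm:tail}
For all $\Delta$ and $\phi$ there are $C,c>0$ with the following property.
In any bipartite graph of maximum degree at most $\Delta$ with independent $\phi$-regular weights, every vertex $s$ satisfies $\Pr[\kappa(s)\ge\ell]\le C\mathrm e^{-c\ell}$ for all $\ell$.
\end{theorem}

A \emph{vertex update} inserts a vertex, deletes a vertex, or replaces the edges and weights at a vertex.
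Edge updates are special cases.

\begin{theorem}\label{thm:main}
Fix $\Delta$ and $\phi$.
Consider a sequence of bipartite graphs of maximum degree at most $\Delta$, fixed in advance, each obtained from the previous one by a vertex update.
Suppose that at each time the current weights are independent and $\phi$-regular.
Then a deterministic algorithm explicitly maintains a maximum-weight matching and an optimal dual, and each update takes $\OO(1)$ expected time.
\end{theorem}
\begin{proof}
An unmatched vertex can simply be removed.
To delete a vertex $s$ matched to $s'$, remove both, which leaves an optimal pair, and insert $s'$ again by Algorithm~\ref{alg:insert}.
A replacement is a deletion followed by an insertion.
There are at most $\Delta$ possibilities for $s'$.
By Lemma~\ref{lem:insert}, the time is thus bounded by a sum of at most $\Delta+1$ terms $\OO(\Delta\kappa\log(\Delta\kappa))$, each for a fixed vertex in a fixed graph.
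Each term has bounded expectation by Theorem~\ref{thm:tail}.
\end{proof}

Independence between different times is not needed, so the noise on an edge may be drawn once and kept while the adversary changes its mean.
The proof also shows that, with $n$ vertices, an update takes $\OO(\log n\log\log n)$ time with probability $1-n^{-a}$ for any fixed $a$.
Inserting the vertices in any fixed order gives the following.

\begin{corollary}
For fixed $\Delta$ and $\phi$, a maximum-weight matching in an $n$-vertex bipartite graph of maximum degree at most $\Delta$ with independent $\phi$-regular weights can be found in $\OO(n)$ expected time.
\end{corollary}

\subsection{Law of the Tight Forest}\label{sec:law}
We now assume the hypotheses of Theorem~\ref{thm:tail}.
Let $f_e$ and $H_e$ be the density and the distribution function of $w(e)$.

\begin{definition}
A \emph{pattern} is a pair $(F,Z)$, where $(V,F)$ is a forest in $G$ and $Z$ contains exactly one vertex of each tree, called its \emph{root}.
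We require that every item in $Z$ has degree at most one in $F$ and every other item has degree exactly two.
A pattern determines a unique $y\colon V\to\RR$ with $y=0$ on $Z$ and $y(e)=w(e)$ on $F$.
It is \emph{realized} if $y>0$ on $V\setminus Z$ and $y(e)>w(e)$ on $E\setminus F$.
\end{definition}

\begin{lemma}\label{lem:pattern}
Almost surely exactly one pattern is realized, and it consists of the tight edges and the zeros of $y^*$.
The probability that $(F,Z)$ is realized is
\begin{equation}\label{eq:law}
W(F,Z)=\int_{(0,\infty)^{V\setminus Z}}\ \prod_{e\in F}f_e(y(e))\prod_{e\notin F}H_e(y(e))\,\mathrm dy,\qquad\text{where } y|_Z=0 .
\end{equation}
\end{lemma}
\begin{proof}
Suppose that $(F,Z)$ is realized.
Matching each nonisolated item to its only child covers all nonroots, so $y$ is an optimal dual.
For a buyer $u$, exchange this matching along the path from $u$ to its root.
Lemma~\ref{lem:extreme} then gives $y(u)=y^*(u)$.
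As $y\ge y^*$ on the items and the two duals have the same sum, $y=y^*$.
In particular, at most one pattern is realized.

Conversely, let $F$ and $Z$ be the tight edges and the zeros of $y^*$.
Almost surely no nonempty signed sum of distinct weights vanishes, so $F$ contains no cycle and no path between two vertices of $Z$.
Direct the edges of an optimal matching $\mu\subseteq F$ from items to buyers, and the other edges of $F$ from buyers to items.
Let $U$ be the set of vertices that cannot be reached from an unmatched buyer or an item in $Z$.
Then $U$ is a union of pairs in $\mu$, its items have $y^*>0$, and no tight edge joins an item in $U$ to a buyer outside $U$.
If $U$ were nonempty, we could slightly raise its buyers and lower its items by the same amount, contradicting the maximality of $y^*$.
Hence each tree contains exactly one vertex of $Z$ and is directed away from it.
The only arc leaving an item is its matching edge, and every item outside $Z$ is matched.
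So $(F,Z)$ is a pattern, and it is realized.

Finally, the map from $(y(x))_{x\notin Z}$ to $(w(e))_{e\in F}$ is triangular with unit diagonal when each vertex is paired with the edge to its parent.
Changing variables and integrating out the other weights gives~\eqref{eq:law}.
\end{proof}

The next lemma says that a local change of the pattern costs only a constant factor in probability.

\begin{lemma}\label{lem:compare}
There is $K=K(\Delta,\phi)\ge1$ with the following property.
Let $(F,Z)$ and $(F',Z')$ be patterns, and let $S\subseteq V$ satisfy:
\begin{itemize}
\item[(i)] $Z\setminus S=Z'\setminus S$;
\item[(ii)] every edge of $F\triangle F'$ has an end in $S$ and both ends in $S\cup Z$;
\item[(iii)] every vertex of $S\cap Z'$ has all its neighbors in $S\setminus Z'$.
\end{itemize}
Then $W(F,Z)\le K^{|S|}\,W(F',Z')$.
\end{lemma}
\begin{proof}
Let $O=V\setminus(S\cup Z)=V\setminus(S\cup Z')$.
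Partition $E$ into the set $E_0$ of edges with no end in $S$, the set $E_1$ of edges of $F$ between $S$ and $O$, and the remainder $E_2$.
By (ii), $F$ and $F'$ agree on $E_0\cup E_1$, and every edge of $E_2\cap(F\cup F')$ has both ends in $S\cup Z$.
For $\xi\in(0,\infty)^O$, extended by zero to all of $V$, let
\[
\Psi(\xi)=\prod_{e\in(E_0\cap F)\cup E_1}f_e(\xi(e))\prod_{e\in E_0\setminus F}H_e(\xi(e)).
\]
We compare both probabilities with $I=\int\Psi(\xi)\,\mathrm d\xi$.

In the integral for $W(F,Z)$, write $\xi=y|_O$.
An edge $e\in E_1$ with end $x\in S$ contributes at most $\phi\,\mathrm e^{-y(x)/\phi}f_e(\xi(e))$.
An edge of $E_2\cap F$ contributes at most $\phi^2\mathrm e^{-y(e)/\phi}$, and an edge of $E_2\setminus F$ at most $1$.
Every $x\in S\setminus Z$ is incident to an edge of $F$, so a factor $\mathrm e^{-y(x)/\phi}$ is available for it.
Integrating these variables yields $W(F,Z)\le\phi^{(2\Delta+1)|S|}I$.

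In the integral for $W(F',Z')$, restrict $y(x)$ to $[1/4,1/2]$ for $x\in S\setminus Z'$.
On $O$, substitute $y=\xi/2$ at the neighbors of $S$ and $y=\xi$ elsewhere.
The volume and the Jacobian together contribute at least $4^{-|S|}2^{-\Delta|S|}$.
The factors are bounded as follows.
\begin{itemize}
\item On $E_0$, at most $\Delta^2|S|$ factors differ from those of $\Psi(\xi)$. By~\eqref{eq:half}, each is smaller by a factor of at most $1+\phi$.
\item For $e\in E_1$, we have $y(e)\le(1+\xi(e))/2\le\max\{1,\xi(e)\}$. Regularity gives $f_e(y(e))\ge f_e(\xi(e))/\phi^2$.
\item An edge $e\in E_2$ has an end in $S\setminus Z'$ by (iii), so $y(e)\ge1/4$. If $e\in F'$, then also $y(e)\le1$. In either case its factor is at least $1/(4\phi)$.
\end{itemize}
Since $|E_1\cup E_2|\le\Delta|S|$, we obtain $W(F',Z')\ge(2\phi)^{-\OO(\Delta^2|S|)}I$.
\end{proof}

\subsection{Size of a Tight Tree}\label{sec:tail}
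\begin{proof}[Proof of Theorem~\ref{thm:tail}]
By symmetry, let $s$ be a buyer.
Let $L\ge2\Delta$ be an integer to be chosen later, and put $b=\Delta^{4L+1}$.
A ball of radius $4L$ in $G$ has at most $b$ vertices.
Fix $\ell$, and let $k=\lfloor\ell/(2b)\rfloor$.
Consider a pattern $(F,Z)$ in which the tree $T$ containing $s$ has exactly $\ell$ buyers, and let $r$ be the root of $T$.

\medskip\noindent\emph{Moves.}
A \emph{move} is a pair $(u,v)$ in which $u$ is a buyer of $T$ at distance more than $4L$ from $r$ in $G$, and $v$ is one of the first $L$ items on the path of $T$ from $u$ to $r$ and is not adjacent to $u$ in $G$.
Each such buyer belongs to at least $L-\Delta\ge L/2$ moves.
A \emph{plan} is a set of $k$ moves whose buyers are pairwise at distance more than $4L$ in $G$.
If the moves are chosen one by one, at most $kb\le\ell/2$ buyers are forbidden at any step.
Hence the number of plans is at least
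\begin{equation}\label{eq:plans}
(\ell L/4)^k/k!\,.
\end{equation}
The $2k$ vertices of a plan are its \emph{sites}.
The path of $T$ between the two vertices of a move has length less than $2L$.
Thus these paths are disjoint, and the closed neighborhoods of the sites in $G$ are pairwise disjoint and avoid $r$.

\medskip\noindent\emph{Executing a plan.}
For each move $(u,v)$, delete the two edges of $F$ at $v$ and make both $u$ and $v$ roots.
This splits $T$ into $k$ isolated items and $k+1$ \emph{pieces}.
One piece contains $r$.
Each of the others hangs below an item site and contains the buyer of the same move.
The result is again a pattern.

Next, as long as some site is a root and has a root as a neighbor in $G$, add the edge between them, treating such edges in a fixed order.
If the item on this edge now has degree two, it ceases to be a root; otherwise the buyer does.
Each step merges two trees and produces a pattern.
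Let $(F',Z')$ be the final pattern.
Since the closed neighborhoods of the sites are disjoint and avoid $r$, the steps at a site merge its tree only with trees of $F$ other than $T$, rooted at its neighbors.
In particular:
\begin{itemize}
\item[$(*)$] The piece containing $r$ is a tree of $F'$. A piece containing a buyer site $u$ lies in a tree of $F'$ whose root is $u$ or a neighbor of $u$, and it is the component of $u$ once the edges added at $u$ are removed.
\end{itemize}

Let $S$ be the union of the closed neighborhoods of the sites, with $Z\cap Z'$ removed.
The sites are not in $Z$, all changed edges are incident to sites, and all changes of roots occur in their closed neighborhoods.
This gives (i) and (ii) of Lemma~\ref{lem:compare}.
A vertex of $S\cap Z'$ is not in $Z$, so it is a site, and by the stopping rule it has no neighbor in $Z'$.
This gives (iii).
Therefore
\begin{equation}\label{eq:cost}
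W(F,Z)\le K^{2(\Delta+1)k}\,W(F',Z').
\end{equation}

\medskip\noindent\emph{Counting preimages.}
Let $M=(\Delta+2)4^\Delta$.
We claim that a given $(F',Z')$ arises from at most
\begin{equation}\label{eq:preimages}
\binom{\Delta\ell}{k}M^{2k+1}
\end{equation}
combinations of a pattern $(F,Z)$ as above and a plan.
The point is that the buyer sites can be located almost for free.
The \emph{record} of a site states which of its edges are in $F$ and which of its neighbors are in $Z$; it has at most $4^\Delta$ values.
The sites and their records, together with $(F',Z')$, determine $(F,Z)$ and the plan.

Suppose that we know one buyer of a piece.
Find the root of its tree in $F'$.
By $(*)$, either this root is $r$, or the site of the piece is this root or one of its neighbors.
So one of $\Delta+2$ choices, together with the record of the site if there is one, recovers the whole piece.

Start with the piece containing $s$.
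Whenever a piece is recovered, append the edges of $G$ at its buyers to a list, in a fixed order.
The list eventually has at most $\Delta\ell$ entries.
For each item site, we specify the position of the first edge of $F$ at that site in the list.
Reading the list in order, at each specified position we learn an item site.
Its record gives its other neighbor in $F$, which is a buyer of a new piece.
As $T$ is a tree, all pieces and sites are found in this way.
We have used a set of $k$ positions and $2k+1$ choices with at most $M$ values each, which proves the claim.

\medskip\noindent\emph{Conclusion.}
Sum~\eqref{eq:cost} over all patterns $(F,Z)$ under consideration and all their plans.
By Lemma~\ref{lem:pattern}, the values of $W$ on these patterns sum to $\Pr[\kappa(s)=\ell]$, and the values on all patterns sum to $1$.
From~\eqref{eq:plans}, \eqref{eq:preimages}, and $\binom{\Delta\ell}{k}\le(\Delta\ell)^k/k!$, we get
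\[
\Pr[\kappa(s)=\ell]\le M\left(\frac{4\Delta M^2K^{2\Delta+2}}{L}\right)^{k}.
\]
Taking $L=\lceil8\Delta M^2K^{2\Delta+2}\rceil$ makes this at most $2M\cdot2^{-\ell/(2b)}$, and the theorem follows.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} fails for perfect matchings.
On an even cycle of length $n$ with standard Gaussian weights, resampling the two edges at a vertex switches the better of the two perfect matchings with probability $\arccos(1-2/n)/\pi=\Theta(n^{-1/2})$.
So $\Theta(\sqrt n)$ edges change in expectation.
\end{remark}

\section{Sublinear-Time Update in the Random Assignment Problem}\label{sec:dense}
We now seek a minimum-weight perfect matching in $K_{n,n}$ for large $n$, and call the two sides \emph{rows} and \emph{columns}.
The weights are independent exponentials of mean $1$.
An update gives fresh independent weights to the edges at one vertex, and the sequence of updated vertices is fixed in advance.
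Section~\ref{sec:trees} introduces the tree that we maintain, Section~\ref{sec:treelaw} describes its law, and Section~\ref{sec:sweep} gives the algorithm.

\subsection{Exchange Trees}\label{sec:trees}
Set aside one row $i_0$, and let $G_0$ be the remaining graph.
An \emph{exchange tree} is a spanning tree $T$ of $G_0$ in which every row has degree two; trees of this kind underlie Balinski's signature method~\cite{Balinski}.
Its \emph{potential} $p$ is determined up to an additive constant by requiring the \emph{slack}
\[
\sigma(i,j)=w(i,j)+p(j)-p(i)\qquad(i\text{ a row},\ j\text{ a column})
\]
to vanish on $T$.
The \emph{width} is $\max_ip(i)-\min_jp(j)$.
We call $T$ \emph{optimal} if all slacks are nonnegative.

For a column $r$, let $\mu_r$ match each row to its child when $T$ is rooted at $r$.
If $T$ is optimal, then $\mu_r$ is a minimum-weight perfect matching of $G_0-r$, and $w(\mu_r)-p(r)$ does not depend on $r$.
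Hence all optimal trees have the same potential, and almost surely there is at most one of them.
An optimal matching of $K_{n,n}$ is $\mu_r\cup\{(i_0,r)\}$, where $r$ minimizes $w(i_0,r)+p(r)$.
Setting $p(i_0)$ to this minimum gives an optimal dual.

An optimal tree can be built in $\OO(n^3)$ time.
Solve the assignment problem in $G_0-r$ for some $r$.
Direct the matching edges from columns to rows with negated weights and the other edges of $G_0$ from rows to columns, and take a tree of shortest paths to $r$.

A \emph{sweep} changes the weight of one edge $e$ monotonically at unit speed.
While $e\in T$, we shift the potential on the smaller component $A_e$ of $T-e$ so that $e$ stays tight.
While $e\notin T$, the potential is fixed.
When the slack of a nontree edge $g=(i,j)$ is zero and decreasing, we \emph{pivot}: we add $g$ and remove the other edge at $i$ on the resulting cycle.
This gives an exchange tree $T'$ with the same potential.

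To see that the process terminates, let $\Lambda(T)=\sum_rw(\mu_r)$.
This is a linear form in $w$ whose coefficients lie in $\{1,\dots,n-1\}$ on $T$ and vanish elsewhere.
The difference $\Lambda(T')-\Lambda(T)$ is a positive multiple of the slack of $g$ with respect to $T$, so each pivot strictly decreases the slope of $\Lambda$ along the sweep.
Thus no tree is repeated, and $e$ enters the tree at most once.
It also follows that the width and the slacks of the optimal potential are $1$-Lipschitz functions of $w(e)$.

\subsection{Law of the Optimal Tree}\label{sec:treelaw}
The computation in the next lemma follows the approach of Mordant~\cite{Mordant}, who used potentials as coordinates together with the matrix-tree theorem; see also~\cite{ATSP}.
The exponential law of the gaps is due to Nair, Prabhakar, and Sharma~\cite{NPS}.

\begin{lemma}\label{lem:law}
Let $T$ be the optimal exchange tree and $p$ its potential.
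\begin{itemize}
\item[(a)] Given $T$ and $p$, the slacks of the nontree edges are independent and have densities at most $1$.
\item[(b)] For $x>0$, the width exceeds $3x/n$ with probability at most $3n\mathrm e^{-x}$.
\item[(c)] The expected diameter of $T$ is $\OO(\sqrt{n\log n})$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix the potential of one column to be zero.
For a fixed exchange tree, the change of variables from its weights to $p$ has determinant $\pm1$.
A nontree edge $(i,j)$ has nonnegative slack with probability $\exp(-(p(i)-p(j))^+)$.
Given this event, its slack is a constant plus a standard exponential, which proves (a).
A tree edge contributes the same expression as a density, provided that $p(i)>p(j)$.
Hence $(T,p)$ has density
\[
\prod_i\mathrm e^{-h(p(i))},\qquad h(t)=\sum_j(t-p(j))^+,
\]
on the set where $p(i)>p(j)$ for all $(i,j)\in T$.

Number the columns so that their potentials are $d_1<\dots<d_n$, and put
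\[
\pi_j=\int_{d_j}^\infty\mathrm e^{-h(t)}\,\mathrm dt,\qquad
c_{jk}=\min\{\pi_j,\pi_k\},\qquad
q_j=\sum_{k=1}^nc_{jk}=\int_{d_j}^\infty h'(t)\,\mathrm e^{-h(t)}\,\mathrm dt=\mathrm e^{-h(d_j)}.
\]
In particular, $\sum_k\pi_k=q_1=1$.
Regard each row as an edge between its two columns, and integrate out the row potentials.
Given $d$, the resulting tree on the columns has probability proportional to the product of $c_{jk}$ over its edges.
For $k\ge2$, the vector $(1,\dots,1,1-k,0,\dots,0)$ with $k-1$ ones is an eigenvector of the Laplacian of $c$ with eigenvalue $q_k$.
By the matrix-tree theorem, the total weight of the trees is $q_2\cdots q_n/n$.
The gaps $g_l=d_{l+1}-d_l$ therefore have density proportional to $\prod_kq_k=\exp(-\sum_ll(n-l)g_l)$.
That is, $g_l=X_l/(l(n-l))$ with independent standard exponentials $X_l$.

It follows that $n(d_n-d_1)=\sum_lX_l/l+\sum_lX_l/(n-l)$, and each of these two sums is distributed as the maximum of $n-1$ standard exponentials.
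Moreover, $h'=n$ above $d_n$, so a given row potential exceeds $d_n+x/n$ with probability at most $\mathrm e^{-x}$.
A union bound gives (b).

Since $-\ln q_k=\sum_{l<k}X_l/(n-l)$, the values $q_2,\dots,q_n$ are distributed as $n-1$ independent uniform variables on $[0,1]$, sorted in decreasing order.
So $B=\{\,k\mid q_k\ge1/2\,\}$ has at least $n/3$ elements, except with probability $\mathrm e^{-\Omega(n)}$.
Condition on such a $d$, and consider the Markov chain $P(j,k)=c_{jk}/q_j$.
From $q_j\le\min\{1,n\pi_j\}$ we get $P(j,k)\ge\min\{1/n,\pi_k\}\ge q_k/n$.
Hence
\begin{equation}\label{eq:doeblin}
P(j,k)\ge\frac1{6|B|}\qquad\text{for all $j$ and all $k\in B$}.
\end{equation}

For a set $A$ of columns, let every column outside $A$ choose a successor independently according to $P$, and let $\zeta(A)$ be the probability that no cycle or loop arises.
The tree count above gives $\zeta(\{r\})=q_r/n$.
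For $A=\{r\}$, the choices conditioned on having no cycle are distributed as $T$ directed towards $r$.
Take $r=1$.
The probability that a given column has depth at least $\ell$ is then at most $n$ times the probability that the chain does not repeat a column in $\ell$ steps.
By~\eqref{eq:doeblin}, each step can be generated so that with probability $1/6$ it is a fresh uniform sample from $B$.
There are at least $\ell/12$ such samples except with probability $\mathrm e^{-\Omega(\ell)}$, and they are distinct with probability $\mathrm e^{-\Omega(\ell^2/n)}$.
For $\ell$ a large multiple of $\sqrt{n\log n}$, a union bound over the columns proves (c).
\end{proof}

The following estimate serves to bound the cost of writing the output and to show that the exponent $1/2$ cannot be improved.
The scale $\sqrt n$ agrees with the numerical findings of Houdayer and Martin~\cite{HM}.

\begin{lemma}\label{lem:recourse}
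The expected number of edges of the optimal matching that are changed by an update is $\OO(\sqrt{n\log n})$ and $\Omega(\sqrt{n/\log n})$.
\end{lemma}
\begin{proof}
By symmetry, suppose that $i_0$ is updated.
Given the weights of $G_0$, its old and new partners $r,r'$ are independent with distribution $\pi$, and $\mu_r\triangle\mu_{r'}$ is the path of $T$ between them.
The upper bound follows from Lemma~\ref{lem:law}(c).

For the lower bound, condition on a $d$ with $|B|\ge n/3$ and $\pi_1\le d_n-d_1+1/n=\OO(\log n/n)$; this has probability $1-\mathrm o(1)$.
Since $c_{jk}\ge\pi_j\pi_k/\pi_1$, we have $\pi_j/q_j\le\pi_1$ for all $j$.
The matrix $N=(c_{jk}/\sqrt{q_jq_k})$ is positive semidefinite and similar to $P$.
The unit vector $a$ with $a_j^2=q_j/\sum_kq_k\le6/n$ is an eigenvector with eigenvalue $1$, and by~\eqref{eq:doeblin} the other eigenvalues lie in $[0,5/6]$.
Thus, for $\eta>0$, the matrix $Y=I-N+\eta aa^\top$ satisfies $\det Y\le\eta$ and $Y^{-1}\preceq I+6N+aa^\top/\eta$.
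For a set $A$ of columns with complement $\bar A$, Jacobi's identity for complementary principal minors gives
\[
\det Y_{\bar A}=\det Y\cdot\det(Y^{-1})_A\le\eta\,\exp(6\operatorname{tr}N_A)\,(1+\|a_A\|^2/\eta).
\]
As $\eta\to0$, the left side tends to $\det(I-P)_{\bar A}$, which is $\zeta(A)$ by the matrix-tree theorem.
Since $\operatorname{tr}N_A\le|A|\pi_1$, we obtain $\zeta(A)=\OO(|A|/n)$ for $|A|\le\sqrt n$.

The probability that the columns on the path from $r$ to $r'$ are exactly $x_0,\dots,x_\ell$, in this order, is
\[
\pi_{x_0}P(x_0,x_1)\cdots P(x_{\ell-1},x_\ell)\cdot\zeta(\{x_0,\dots,x_\ell\})\cdot\frac{n\pi_{x_\ell}}{q_{x_\ell}}.
\]
For $\ell+1\le\sqrt n$, the sum of these terms is $\OO((\ell+1)\pi_1)$.
So for a small constant $c>0$, the path has fewer than $c\sqrt{n/\log n}$ rows with probability at most $1/2$.
\end{proof}

\subsection{Update via Slack Budgets}\label{sec:sweep}
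Let $\theta=30\ln n/n$ and $\varepsilon=n^{-9}$.
An edge is \emph{light} if its weight is less than $\theta$, and \emph{heavy} otherwise.
As long as the width is less than $\theta$, heavy edges have positive slack.
We assume that the algorithm can read the current weights and that each update supplies the list of new light edges at the updated vertex.
This list has $\OO(\log n)$ expected length.\footnote{Without such an assumption, finding the light edges would already take $\Omega(n)$ time. A sorted adjacency list suffices.}

The difficulty in a sweep is to find the next pivot without examining the edges that leave $A_e$.\footnote{Xu and Ding~\cite{XD} also use simplex pivots for dynamic transportation problems, spending linear time on each. Dividing the slack of an edge between its ends is an idea from implementations of the Goemans--Williamson algorithm~\cite{CHLP}.}
We \emph{watch} all light nontree edges of $G_0$ other than the edge being swept.
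To \emph{inspect} a watched edge $g$, compute its slack.
If $\sigma(g)>\varepsilon$, give it a \emph{budget} of $\sigma(g)/2$ at each of its ends.
Otherwise, declare it \emph{urgent} until its next inspection.
While the potential on $A_e$ moves, all budgets at vertices of $A_e$ decrease at unit speed.
The slack of a nonurgent watched edge is then always at least the sum of its two budgets.

We store $T$ in an Euler-tour tree~\cite{Tarjan}, attach each budget to its vertex as a leaf, and keep $T$ cut at $e$ while $e\in T$.
Each of the following takes $\OO(\log n)$ time: linking, cutting, testing connectivity, counting the rows and columns of a component, shifting its potentials or budgets, reading a potential, and finding the least budget or the extreme potentials of a component.
To \emph{rebuild} means to compute an optimal tree for the current input and inspect all watched edges, which takes $\OO(n^3)$ time.
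The data structure is initialized in this way.

\begin{algorithm}[h]
\caption{Assignment Update with Slack Budgets}\label{alg:sweep}
\begin{description}
\item[Input:] An updated vertex $s$ and its new light edges.
\item[Output:] An optimal exchange tree and an optimal perfect matching for the new weights.
\end{description}
\begin{enumerate}
\item If the width is at least $\theta$, rebuild and go to Step~3.
\item For each edge $e$ of $G_0$ at $s$ that is light before or after the update, in order of index, sweep $e$ from its old weight to its new weight, both truncated at $\theta$. Advance from event to event:
\begin{enumerate}
\item If a budget reaches zero (an \emph{alarm}), inspect its edge.
\item If the slack of $e$ or of an urgent edge is zero and decreasing, pivot, and inspect the leaving edge unless it is $e$.
\item At the end of the sweep, inspect $e$ if it is a light nontree edge.
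\end{enumerate}
After each event, inspect all urgent edges. If a sweep uses $n^3$ time or ends with width at least $\theta$, rebuild and go to Step~3.
\item Minimize $w(i_0,r)+p(r)$ over the light edges at $i_0$. If no value less than $\theta+\min_jp(j)$ is found, minimize over all edges at $i_0$.
\item Exchange the stored matching along the cycle through $s$, if any, in its symmetric difference with $\mu_r\cup\{(i_0,r)\}$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:assignment}
Algorithm~\ref{alg:sweep} explicitly maintains a minimum-weight perfect matching, together with an optimal dual whose entries can be read in $\OO(\log n)$ time.
For i.i.d.\ exponential weights and any fixed sequence of $U$ resampled vertices, each supplied with its light edges, the expected total time after $\OO(n^3)$ preprocessing is $\OO(U\sqrt n\log^{7/2}n)$.
In this model, every algorithm that stores the optimal matching explicitly needs $\Omega(U\sqrt{n/\log n})$ expected time.
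\end{theorem}
\begin{proof}
The last statement follows from Lemma~\ref{lem:recourse}.

We first check correctness.
During a sweep, $e$ and the watched edges keep nonnegative slack.
If the final width is less than $\theta$, every edge of weight at least $\theta$ has positive slack, so the tree is optimal and the truncation is harmless.
Step~3 finds a true minimizer.
In Step~4, a cycle of the symmetric difference that avoids $s$ has unchanged weights, so it cannot improve the old matching.
The result of the exchange is thus optimal.

Step~1 rebuilds with probability $\OO(n^{-9})$ by Lemma~\ref{lem:law}(b).
Step~3 scans the whole row only if the width or the least weight at $i_0$ is at least $\theta/2$, which has probability $\OO(n^{-4})$.
In Step~4, the partner of a row in $\mu_r$ is found by one cut, one connectivity test, and one link, and the old partners are stored in an array.
The cycle is therefore traced in $\OO(\log n)$ time per edge.
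By Lemma~\ref{lem:recourse}, these three steps are within the bound.
It remains to analyze Step~2.

Think of all edges of $G_0$ at $s$ as being resampled in order of index, with an empty sweep for an edge that stays heavy.
At the turn of $e$, its old weight, its new weight, and the other weights are independent exponentials.
Call this turn \emph{bad} if, for some value $x\in[0,\theta]$ of $w(e)$, the optimal potential has width at least $\theta$ or gives slack at most $\varepsilon$ to at least $2n$ edges.
The latter means that two nontree edges have slack at most $\varepsilon$.
By the Lipschitz property, in the first case the width is at least $\theta-1/n$ on $[x,x+1/n]$, and in the second case $2n$ slacks are at most $2\varepsilon$ on $[x,x+\varepsilon]$.
The density of $w(e)$ is at least $1/2$ on these intervals.
By Lemma~\ref{lem:law}(a) and (b), the turn is bad with probability at most
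\[
2n\cdot\OO(n^{-9})+(2/\varepsilon)\,(2\varepsilon n^2)^2=\OO(n^{-5}).
\]
We charge $\OO(n^3)$ time to each bad turn.
This pays for its sweep, a possible rebuild, and the next alarm of every edge, and it adds $\OO(1)$ expected time per update.

In a good turn, the tree stays optimal throughout, since a heavy edge could first reach slack zero only at width at least $\theta$.
At most one edge is urgent after each event, so an event takes $\OO(\log n)$ time.
A rebuild caused by the time limit costs at most a constant times the work already done.
Just after a pivot, the leaving edge has slack zero, so no other edge is urgent.
That edge cannot enter at the next pivot, as this would restore the previous tree.
Hence the next pivot either brings in $e$ or is preceded by a new alarm.
A good sweep thus has at most two more pivots than alarms.
As an update has $\OO(\log n)$ nonempty sweeps in expectation, it suffices to count alarms.

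Define the following function of the weights, with $R_e=0$ if $e$ is not in the optimal tree $T$:
\[
R_e=\sum_{v\in A_e}\ \sum_{g\ni v,\ g\notin T}\frac1{\max\{\sigma(g),\varepsilon\}}.
\]
Suppose that $g$ had slack $\sigma_0>\varepsilon$ at its last inspection and now raises an alarm.
In between, one of its ends has moved for time $\sigma_0/2$, and its slack has stayed at most $2\sigma_0$.
Unless a bad turn intervened, $g$ has contributed at least $1/4$ to the time integral of $R_e$ over the sweeps in this period.
So the number of alarms not yet charged is at most four times the total integral.

By Lemma~\ref{lem:law}(a), each term of $R_e$ has expectation at most $2+\ln(1/\varepsilon)$ given $T$ and $p$.
For any fixed vertex $v_0$, the set $A_e$ is no larger than the component of $T-e$ not containing $v_0$, so $\sum_{e\in T}|A_e|\le\sum_v\operatorname{dist}_T(v,v_0)$.
Lemma~\ref{lem:law}(c) and the symmetry among the $n(n-1)$ edges of $G_0$ now give
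\[
\EE[R_e]=\frac{\OO(n\log n)\cdot\OO(n\sqrt{n\log n})}{n(n-1)}=\OO(\sqrt n\log^{3/2}n).
\]
The sweep of $e$ passes a value $x\in[0,\theta)$ only if $x$ lies between the old and new weights of $e$.
This has probability $2(1-\mathrm e^{-x})\mathrm e^{-x}\le2\theta\mathrm e^{-x}$, independently of the other weights.
The expected integral over this sweep is therefore at most
\[
\int_0^\theta2\theta\,\mathrm e^{-x}\,\EE[R_e\mid w(e)=x]\,\mathrm dx\le2\theta\,\EE[R_e].
\]
Summing over at most $n$ edges per update, we obtain $\OO(U\sqrt n\log^{5/2}n)$ alarms in expectation.
Each takes $\OO(\log n)$ time, which completes the proof.
\end{proof}

\end{document}
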